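# How Much Does the Elephant Weigh? Minimax Estimation and Inference with Dominant Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under strong within-cluster dependence, neither pooled least squares nor cluster averaging guarantees a rate faster than $\sqrt G$, where $G$ is the number of clusters. We show that the optimal rate can be as fast as $G$, and we determine it for all cluster sizes and all dependence regimes. Suppose that the regressors vary within clusters, and that the clusters share either an error covariance or a regressor distribution. No factor structure or sparsity is imposed. If the sizes are $N_1\ge\dots\ge N_G$ and the largest eigenvalue of the $g$th error covariance is $O(h(N_g))$, the minimax squared error has exact order $1/\sum_g\{\min(N_g,g)+N_g/h(N_g)\}$. Under unrestricted dependence, the $g$th largest cluster is therefore worth $\min(N_g,g)$ observations. If nothing is shared, it is worth one. With a shared covariance, we attain the rate without knowing $h$ and give a Wald test that is valid uniformly over cluster sizes. For equal sizes, we also characterize the optimal error spectrum by spectrum: it is that of pooled least squares with on the order of $G$ leading eigenvalues deleted.

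## 1 Introduction

When the error covariance of a linear model is known, generalized least squares (GLS) is the best linear unbiased estimator. With clustered data the covariance is unknown, and its sample version is singular once the cluster size exceeds the number of clusters $G$. The feasible GLS estimators of Parks (1967) and Kiefer (1980) then cannot be computed. The usual alternative is pooled ordinary least squares (POLS) with a robust standard error. Under strong dependence its rate can fall to $\sqrt G$, however large the clusters are (Hansen 2007; Basak and Das 2018).

Unequal sizes create a further difficulty. The theory of Hansen and Lee (2019) and Djogbenou, MacKinnon and Nielsen (2019) excludes dominant clusters, and Kojevnikov and Song (2023) show that one such cluster prevents consistent estimation of the long-run variance. Chiang, Sasaki and Wang (2023) restore normality by weighting clusters inversely to their sizes. Dey, Basak and Das (2024), whose framework we follow, call dependence weak, semi-strong or strong according to the order $h(N_g)$ of the largest eigenvalue of the cluster covariance. They show that POLS can be inconsistent, whereas least squares on cluster averages is $\sqrt G$-consistent for any sizes. Both remedies give a very large cluster the weight of a single observation. This leaves open how much information such a cluster actually contains.

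Faster rates are known under structural restrictions. Bai, Choi and Liao (2021) construct feasible GLS under sparsity. Avarucci and Zaffaroni (2019) use a factor structure, with dimension small relative to the number of independent units. Pesaran (2006) and Bai (2009) remove a fixed number of strong factors, and Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow those factors to be weak. The factor literature permits correlation between factors and regressors, which we exclude. In exchange, we assume no model for the covariance, and it need not be consistently estimable.

Order the clusters so that $N_1\ge\dots\ge N_G$. Our main result is that the minimax estimation error has exact order $n(h)^{-1/2}$, where

$$
n(h)=\sum_{g=1}^G\Big\{\min(N_g,g)+\frac{N_g}{h(N_g)}\Big\}. \tag{1}
$$

The constants do not depend on $G$, the sizes or $h$. The second term is what weighting whole clusters can deliver. The first is available whatever the dependence, provided the clusters share either an error covariance or a regressor distribution. We prove that it disappears when neither is shared. For clusters of size at least $G$, it raises the rate under strong dependence from $\sqrt G$ to $G$.

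The proposed estimator uses some clusters to locate and remove the noisiest directions of the others. We show that about $G$ directions can be removed at the cost of a constant factor, and that no estimator can do essentially better. We also obtain a Wald test with no non-dominance condition on the sizes.

Section 2 describes the model, and Section 3 gives the limits of estimation. Section 4 introduces the estimator and establishes its rate, validity and optimality. Section 5 gives examples, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 The Model

We observe

$$
Y_g=X_g\beta+\epsilon_g,\qquad g=1,\dots,G,
$$

where $X_g$ is $N_g\times k$ and $\beta\in\mathbb R^k$. The sizes $N_1\ge\dots\ge N_G\ge1$ are nonrandom, and $N_1\ge k$. A superscript $[M]$ selects the first $M$ rows of a data matrix, or the leading $M\times M$ block of a covariance matrix.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_e$ for the spectral norm. Eigenvalues $\lambda_j$ are in decreasing order and are set to zero beyond the dimension. For $A\succeq0$ and $x\ge0$, define

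$$
\tau_x(A)=\sum_{j>x}\lambda_j(A)=\min\{\operatorname{tr}(QA):Q\text{ an orthogonal projector},\ \dim\ker Q\le x\}. \tag{2}
$$

Thus $\tau_x$ is monotone and concave. Fix $K\ge1$. Positive constants $c,C$ depend only on $(k,K)$ and may change between occurrences. A constant $C_\delta$ may also depend on $\delta$.

**Assumption 1.** The pairs $(X_g,\epsilon_g)$ are independent, $\mathbb E[\epsilon_g\mid X_g]=0$, and $\mathbb E[\epsilon_g\epsilon_g'\mid X_g]=\Omega_g$ is nonrandom and positive definite. Also, $\operatorname{tr}\Omega_g^{[M]}\le KM$ for $M\in\{N_g,\dots,N_G\}$.

This is the error model of Dey, Basak and Das (2024), with bounded variances relaxed to bounded average variances.

**Assumption 2.**

(i) For every $g$, every unit vector $u\in\mathbb R^k$ and every $M\in\{N_g,\dots,N_G\}$,
$$
\mathbb E[X_guu'X_g']\succeq K^{-1}I_{N_g},\qquad \mathbb E\|X_g^{[M]}\|^4\le K^2M^2 .
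$$

(ii) $\mathbb P\{\lambda_{\min}(X_1'X_1)\le tN_1\}\le Kt^{1/K}$ for all $t>0$.

Part (i) requires some idiosyncratic variation in the regressors, which may otherwise be strongly dependent. Part (ii) is needed only when a bounded number of clusters carry most of the information.

**Assumption 3 (shared covariance).** For every $g$, $\Omega_g=\Omega_1^{[N_g]}$, and $\mathbb E[(a'\epsilon_g)^4\mid X_g]\le K(a'\Omega_ga)^2$ for all $a$.

**Assumption 4 (shared design).** For every $g$, $X_g$ has the distribution of $X_1^{[N_g]}$.

Assumptions 3 and 4 are alternatives. The covariance restriction holds for clusters that are segments, of any lengths, of independent copies of a stationary process. It also holds for a panel clustered by period, with an arbitrary time-invariant cross-sectional covariance and with units either entering or leaving over time. Assumption 4 instead allows the matrices $\Omega_g$ to be unrelated.

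**Definition 1.** A *dependence profile* is a function $h$ on the positive integers such that $h(1)=1$ and both $h(N)$ and $\rho(N)=N/h(N)$ are nondecreasing. Let $\mathcal P_0(h)$ contain all models satisfying Assumptions 1 and 2 and $\lambda_{\max}(\Omega_g)\le Kh(N_g)$ for every $g$. Let $\mathcal P_E(h)$ and $\mathcal P_X(h)$ be the subclasses satisfying Assumption 3 and Assumption 4, respectively.

The profile $h\equiv1$ describes weak dependence, and intermediate profiles describe semi-strong dependence. The strong profile $h(N)=N$ adds no restriction to Assumption 1.

**Definition 2.** For $0<\delta\le1/4$, the *minimax error* $\mathfrak r_\delta(\mathcal P)$ is the infimum of those $t$ for which some estimator $\tilde\beta$ satisfies $\mathbb P(\|\tilde\beta-\beta\|>t)\le\delta$ throughout $\mathcal P$.

**Remark 1.** Assumption 2 excludes regressors that are constant within clusters. These, and arbitrary cluster-specific intercepts, can be eliminated by orthonormal Helmert contrasts. The $i$th contrast involves only the first $i+1$ observations. After singletons are dropped, Assumptions 1, 2(i), 3 and 4 therefore pass to the contrasts, with sizes $N_g-1$ and $K$ doubled. Assumption 2(ii) is then imposed on the transformed regressors.

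## 3 The Limits of Estimation

In all lower bounds, $K$ is assumed to exceed a constant depending only on $k$. We begin with clusters that share nothing. Put $n_0(h)=\sum_g\rho(N_g)$.

**Theorem 3.1.** For all cluster sizes and every profile $h$,
$$
c\,n_0(h)^{-1/2}\le\mathfrak r_\delta(\mathcal P_0(h))\le C_\delta\, n_0(h)^{-1/2}.
$$

Under strong dependence $n_0(h)=G$, so the rate of the averaging estimator cannot be improved in this class. The proof makes both the design and the covariance specific to each cluster. The next bound holds even when both are shared.

**Theorem 3.2.** For all cluster sizes and every profile $h$,
$$
\mathfrak r_\delta\big(\mathcal P_E(h)\cap\mathcal P_X(h)\big)\ge c\,n(h)^{-1/2}.
$$
The bound remains true when regressors and errors are Gaussian and independent of each other.

In the least favorable models, regressors and errors have the same loadings on more factors than $G$ clusters can reveal. The next section shows that this is the only obstruction.

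## 4 The Proposed Estimator

Choose an integer $L\ge1$ with $3L\le G$. The construction uses neither $h$ nor $K$.

**Step 1: group by rank.** Put $d_b=2^bL$ and $e_b=3L(2^{b+1}-1)$. For each $b\ge0$ with $e_b\le G$, block $b$ consists of the clusters $e_b-3d_b<g\le e_b$. Retain the first $M_b=N_{e_b}$ observations of each. Divide the block, without using the data, into an estimation set $\mathcal A_b$, a training set $\mathcal T_b$ and a validation set $\mathcal V_b$, each with $d_b$ clusters. Within a block we omit $b$ and the superscript $[M_b]$.

**Step 2: remove noisy directions.** Let $S=\sum_{g\in\mathcal A}X_gX_g'$ and $\mathcal M=\{0\}\cup\{2^j:j\ge0,\ 2^j\le d\}$. For $m\in\mathcal M$, let $Q$ project onto the orthogonal complement of the span of

- the $\min(m,M)$ leading eigenvectors of $S$, and
- the columns of $S^{1/2}(X_f,Y_f)$ for the first $m$ clusters $f\in\mathcal T$.

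Set $W=S^{1/2}QS^{1/2}$ and $A_g=WX_g$ for $g\in\mathcal A$. Then $W\epsilon_f=0$ for these training clusters, although $\beta$ is unknown.

**Step 3: standardize each cluster.** For each $g\in\mathcal A$, regress the stacked vectors $A_g'Y_f$ on the stacked matrices $A_g'X_f$, over $f\in\mathcal V$. Let $\hat z_{gf}\in\mathbb R^k$ be the residuals, and put
$$
\hat V_g=\frac1d\sum_{f\in\mathcal V}\hat z_{gf}\hat z_{gf}',\qquad \hat v_g=\operatorname{tr}\hat V_g,\qquad
\omega=\frac1d\,\lambda_{\min}\Big(\sum_{g\in\mathcal A}\hat v_g^{-1/2}X_g'WX_g\Big).
$$
We use the convention $0^{-1/2}=0$. In each block, select the smallest $m$ that maximizes $\omega$, and denote the maximum by $\omega_b$.

**Step 4: pool.** For $g\in\mathcal A_b$ put $\pi_g=\omega_b\hat v_g^{-1/2}$. With sums over all estimation clusters, define
$$
J=\sum_g\pi_gA_g'X_g,\qquad \hat\beta=J^{-1}\sum_g\pi_gA_g'Y_g,\qquad
\hat V=\sum_g\pi_g^2\hat V_g,\qquad \hat I=\sum_bd_b\omega_b^2 .
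$$
The matrix $J$ is symmetric, and by construction
$$
J\succeq\hat I\,I_k,\qquad\operatorname{tr}\hat V\le\hat I. \tag{3}
$$
If $\hat I=0$, set $\hat\beta=0$.

Step 2 draws on two existing ideas. Limiting the leading singular values of the design or of the weights appears in Ćevid, Bühlmann and Meinshausen (2020) and Armstrong, Weidner and Zeleneev (2022). Using random vectors to capture a leading eigenspace is the range finder of Halko, Martinsson and Tropp (2011). Here the unobserved errors of other clusters serve as the random vectors.

### 4.1 Asymptotic Results and Hypothesis Testing

Let $c_0=1/(80K^4)$ and $c_1=c_0/\{2048K(k+2)\}$. For block $b$, put $\Sigma_b=\mathbb E S/d_b$ and $\Omega_{(b)}=\Omega_1^{[M_b]}$. Define
$$
T_b=\tau_{c_1d_b}\big(\Sigma_b^{1/2}\Omega_{(b)}\Sigma_b^{1/2}\big),\qquad
\mathcal I=\sum_b\frac{d_bM_b^2}{M_b+T_b}.
$$

**Theorem 4.1.** Under Assumptions 1, 2(i) and 3, for all $t\ge1$,
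$$
\mathbb P\big(\hat I\,\|\hat\beta-\beta\|^2>t\big)\le\frac2t+\frac{C\log(2L)}L,\qquad
\mathbb P\big(\hat I<\mathcal I/t\big)\le\frac C{t^{1/3}}+\frac{C\log(2L)}L .
$$
In particular, $\|\hat\beta-\beta\|=O_P(\mathcal I^{-1/2})$ whenever $L\to\infty$, however slowly.

Write $n_*=\sum_g\min(N_g,g)$.

**Corollary 4.1.** Under the same assumptions,
$$
\mathcal I\ge c\sum_b\frac{d_bM_b}{1+\lambda_{\lfloor c_1d_b\rfloor+1}(\Omega_{(b)})}.
$$
If $\lambda_{\max}(\Omega_g)\le Kh(N_g)$ for all $g$, then $\mathcal I\ge c\sum_{g>3L}\{\min(N_g,g)+\rho(N_g)\}$. If $12L^2\le G$, then $\mathcal I\ge cn_*$ under any dependence.

Now consider $H_0:R\beta=r$, where $R$ has full row rank $l$. With $\eta=L^{-1/4}$, define
$$
\hat\Delta=RJ^{-1}(\hat V+\eta\hat I\,I_k)J^{-1}R',\qquad
\mathcal W=(R\hat\beta-r)'\hat\Delta^{-1}(R\hat\beta-r).
$$
Set $\mathcal W=0$ if $\hat I=0$.

**Theorem 4.2.** For $0<\alpha<1$,
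$$
\limsup_{L\to\infty}\ \sup\ \mathbb P\big(\mathcal W>\chi^2_{l,1-\alpha}\big)\le\alpha .
$$
The supremum is over all $G\ge3L$, all cluster sizes, and all models satisfying $H_0$ and Assumptions 1 and 3. If in addition $\lambda_{\min}(\hat V)/(\eta\hat I)\to\infty$ in probability, with $0/0=0$, then $\mathcal W\xrightarrow{d}\chi^2_l$.

The last ratio is observable. For $k=1$ it equals $L^{1/4}$ whenever no $\hat v_g$ vanishes. No non-dominance condition is needed, because Step 3 equalizes the variances of the cluster scores. By (3), $\hat\Delta\preceq2RR'/\hat I$, so the associated confidence ellipsoid has diameter $O_P(\mathcal I^{-1/2})$.

### 4.2 Efficiency

Corollary 4.1 gives the rate $n(h)^{-1/2}$ unless the $3L$ largest clusters account for nearly all of (1). One further step covers that case. Let $\hat\beta_1$ be least squares on the whole first cluster. Let $\tilde\beta$ be its Euclidean projection onto the ball
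$$
\mathcal B=\{z\in\mathbb R^k:\hat I\,\|z-\hat\beta\|^2\le t\},
$$
with $\mathcal B=\mathbb R^k$ if $G<3L$.

**Theorem 4.3.** For all cluster sizes and every profile $h$,
$$
c\,n(h)^{-1/2}\le\mathfrak r_\delta(\mathcal P_E(h))\le C_\delta\,n(h)^{-1/2}.
$$
With $L$ and $t$ depending only on $(\delta,k,K)$, the estimator $\tilde\beta$ attains the upper bound simultaneously for all $h$.

For equal sizes, optimality holds over much finer classes. Let $k=1$ and $N_g=N$. Take any $\mu_1\ge\dots\ge\mu_N\ge1$ with $\sum_j\sqrt{\mu_j}\le KN/2$. Let $\mathcal S(\mu)$ contain the models satisfying Assumptions 1, 2(i), 3 and 4 and $\lambda_j(\Sigma\Omega_1)\le\mu_j$ for all $j$, where $\Sigma=\mathbb E X_1X_1'$. Put
$$
F(x)=\frac{N+\sum_{j>x}\mu_j}{GN^2}.
$$

**Theorem 4.4.** For every such $\mu$, every $N$ and all $G\ge C_\delta$,
$$
c\,F(12G)\le\mathfrak r_\delta(\mathcal S(\mu))^2\le C_\delta F(cG).
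$$
The upper bound is attained by $\hat\beta$ with $L=\lfloor G/3\rfloor$, which does not use $\mu$.

For comparison, the asymptotic variance of POLS is $\operatorname{tr}(\Sigma\Omega_1)/\{G(\operatorname{tr}\Sigma)^2\}$. This has order $F(0)$ when $\mu$ is the spectrum of $\Sigma\Omega_1$. The optimal estimator deletes between $cG$ and $12G$ leading terms from this variance.

### 4.3 Results under Heterogeneous Error Covariances

The rate (1) is also attainable when every cluster has its own covariance.

**Theorem 4.5.** For all cluster sizes and every profile $h$,
$$
c\,n(h)^{-1/2}\le\mathfrak r_\delta(\mathcal P_X(h))\le C_\delta\,n(h)^{-1/2}.
$$

This result needs only two moments of the errors. Its estimator is linear in $Y$ and uses $h$ and $K$. Taking $h(N)=N$ gives the rate $n_*^{-1/2}$ with no knowledge of the dependence.

## 5 Illustration

Let $G_*=\max\{g:N_g\ge g\}$ be the Hirsch (2005) index of the cluster sizes. Then
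$$
n_*=\frac{G_*(G_*+1)}2+\sum_{g>G_*}N_g,\qquad n_*\le\sum_g\min(N_g,G_*)\le2n_*. \tag{4}
$$
Under unrestricted dependence, the effective sample size is therefore obtained by capping every cluster at $G_*$ observations.

The table compares orders of effective sample size under strong dependence. The POLS and averaging columns are $(\sum_gN_g)^2/\sum_gN_g^2$ and $G$, as in Dey, Basak and Das (2024).

| Cluster sizes | POLS | Averaging | Minimax, $n_*$ |
|---|---|---|---|
| All equal to $N$ | $G$ | $G$ | $G\min(N,G)$ |
| $N_1\ge GN$, the others equal to $N$ | $1$ | $G$ | $G\min(N,G)$ |
| $N_g=\lceil G/g\rceil$ (Zipf's law) | $(\log G)^2$ | $G$ | $G\log G$ |
| $N_g=\lceil(G/g)^a\rceil$, $a>1$ | $1$ | $G$ | $G^{2a/(a+1)}$ |

Under Zipf's law, $n_*$ has the order of the total sample size, so arbitrary dependence costs only a constant factor.

For particular covariances the gain is larger. Take $k=1$, a common even size $N$, and independent centered Gaussian regressors and errors with covariance $I+\mathbf 1\mathbf 1'+vv'$, where $v_i=(-1)^i$. POLS, the averaging estimator and the within estimator all have squared error of order $1/G$. Corollary 4.1 gives $O_P(1/(GN))$ for $\hat\beta$, with no restriction on $N/G$. The same bound holds with as many as $cG$ factors of any strengths.

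## 6 Conclusion

Strong dependence reduces a cluster to one observation in the worst case only when the clusters share nothing. A shared error covariance or a shared regressor distribution makes the $g$th largest cluster worth $\min(N_g,g)$ observations, and formula (1) gives the exact order in every dependence regime.

The results concern exogenous, correctly measured regressors that vary within clusters. They rely on error covariances that do not depend on the realized regressors. We have not optimized constants or studied finite-sample performance. A Wald test at the optimal rate under Assumption 4 alone remains to be found.

## Appendix

Write $\operatorname{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, does not increase under a common randomization, and is at most the Kullback–Leibler divergence. Also, $\operatorname{Hel}$ bounds total variation.

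Each lower bound uses a prior on the law of $(X,\epsilon)$ that gives mass at least $0.99$ to the class considered. Let $\bar P_\beta$ be the resulting mixture law of the data. For any $A>0$,
$$
\operatorname{Hel}^2(\bar P_0,\bar P_\beta)\le A\beta^2\ \text{ for all }\beta\quad\Longrightarrow\quad\mathfrak r_\delta\ge1/(8\sqrt A). \tag{A.1}
$$
Indeed, take $\beta_1=1/(4\sqrt A)$. Any estimator errs by at least $\beta_1/2$ with probability at least $3/8$ under $\bar P_0$ or $\bar P_{\beta_1}$. It therefore does so with probability above $1/4$ under some member of the class.

We construct the priors for $k=1$. For larger $k$, append independent standard normal regressors with zero coefficients.

To check Assumption 2(ii) in Theorems 3.1 and 3.2, let $x$ be the first column of $X_1$. In both constructions $\mathbb E\|x\|^2\le11N_1$, and $\|x\|^2$ either equals $N_1$ or stochastically dominates $\chi^2_{N_1}$. By Gram–Schmidt, $\det(X_1'X_1/N_1)$ is the product of $\|x\|^2/N_1$ and variables $\chi^2_{N_1-j}/N_1$, $1\le j<k$. For $0<s<1$, outside an event of probability $C_k\sqrt s$, every factor exceeds $s$ and the trace is below $1/s$. The least eigenvalue then exceeds $s^{2k-1}$. This gives Assumption 2(ii) for large $K$.

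**Proof of Theorem 3.1**

*Lower bound.* Divide cluster $g$ into at most $2\rho(N_g)$ cells, each of size at most $\lceil h(N_g)\rceil$. All cells will be independent. The prior assigns an independent uniform sign $\psi_i$ to every observation.

Given the signs, generate a cell as follows. Independently over $i$, let $X_i=\psi_i$ with probability $3/4$ and $X_i=-\psi_i$ otherwise. Draw an independent $\xi$ with density $10\cos^2(5\pi x)$ on $[-0.1,0.1]$. Given these variables, draw independent $z_i\in\{-1,0,1\}$ with mean and second moment
$$
m_i=\xi(2\psi_i-X_i),\qquad q_i=\tfrac12-2\xi X_im_i .
$$
This is possible because $|m_i|\le0.3$ and $0.44\le q_i\le0.56$. Set $\epsilon_i=\xi X_i+z_i$.

Given $(\psi,X,\xi)$, the error $\epsilon_i$ has mean $2\xi\psi_i$ and second moment $\xi^2+1/2$. For fixed $\psi$, the errors in the cell therefore have mean zero given $X$ and the nonrandom conditional covariance
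$$
(\tfrac12-3\mathbb E\xi^2)I+4(\mathbb E\xi^2)\psi\psi'.
$$
Also $\mathbb EXX'\succeq\frac34I$. Every law in the prior thus belongs to $\mathcal P_0(h)$.

Now average over $\psi$. The law of $z_i$ is affine in $(m_i,q_i)$, and $\mathbb E[2\psi_i-X_i\mid X,\xi]=0$. Hence $(X,z)$ is independent of $\xi$ under the mixture. Since $Y_i=(\beta+\xi)X_i+z_i$, the cell is a randomization of $\beta+\xi$ that does not depend on $\beta$. The square root of the density of $\xi$ has a square-integrable derivative, so each cell contributes at most $C\beta^2$ to $\operatorname{Hel}^2$. Apply (A.1) with $A=Cn_0(h)$.

*Upper bound.* We have $\mathbb E[\|\hat\beta_1-\beta\|^2\mid X_1]\le kKh(N_1)/\lambda_{\min}(X_1'X_1)$. Assumption 2(ii) and Markov's inequality give
$$
\mathbb P\{\|\hat\beta_1-\beta\|^2>C_\delta/\rho(N_1)\}\le\delta/2. \tag{A.2}
$$
Fix a small $\theta=\theta(\delta,K)>0$. If $\rho(N_1)\ge\theta n_0(h)$, then (A.2) suffices. Otherwise use least squares with cluster weights $1/h(N_g)$. Its Gram matrix has expectation at least $n_0(h)I_k/K$ and total variance at most $K^2\sum_g\rho(N_g)^2\le K^2\theta n_0(h)^2$. Its score has second moment at most $K^2n_0(h)$. The inequalities of Chebyshev and Markov complete the proof. ∎

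The next lemma distributes a perturbation among independent summands, as in the proof of Stam's (1959) inequality. Here the perturbation depends on the sum itself.

**Lemma A.1.** Let $U_j$ be finitely many independent Wishart matrices of dimension $2\ell$, with identity scale and $\nu_j\ge12\ell$ degrees of freedom. For $a\ge0$ and $s_j>0$, put
$$
\Gamma=aI+\sum_js_jU_j,\qquad E=\begin{pmatrix}0&0\\I_\ell&0\end{pmatrix},\qquad\Gamma_\beta=(I+\beta E)\Gamma(I+\beta E)'.
$$
For an absolute constant $C$, the laws of $\Gamma_0$ and $\Gamma_\beta$ satisfy
$$
\operatorname{Hel}^2\le C\beta^2\,\frac{\ell\,(a+\sum_j\nu_js_j)^2}{\sum_j\nu_js_j^2}.
$$

**Proof.** Let $\theta_j=\nu_js_j^2/\sum_i\nu_is_i^2$. On tuples of symmetric matrices define
$$
\Phi_\beta(U)_j=U_j+(\theta_j/s_j)(\Gamma_\beta-\Gamma).
$$
Since $\sum_j\theta_j=1$, this map sends $\Gamma$ to $\Gamma_\beta$. Since $E^2=0$, the maps $\Phi_\beta$ form a one-parameter group.

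Write $\mathcal N(Z)=EZ+ZE'$, so that $\mathcal N^3=0$. The velocity and acceleration of the flow are
$$
v_j=(\theta_j/s_j)\mathcal N(\Gamma),\qquad w_j=(\theta_j/s_j)\mathcal N^2(\Gamma).
$$
Both are affine vector fields with nilpotent linear part, so both have divergence zero. In particular, $\Phi_\beta$ preserves Lebesgue measure.

The joint density is $p(U)\propto\prod_j\det(U_j)^{\alpha_j}e^{-\operatorname{tr}U_j/2}$ on the positive definite cones, where $\alpha_j=(\nu_j-2\ell-1)/2\ge4.5$. Extended by zero, $p$ is $C^2$ and $\sqrt p$ is $C^1$, with exponentially decaying derivatives. Put $\partial=v\cdot\nabla$. Integration along the flow gives
$$
\operatorname{Hel}^2\le\int(\sqrt p\circ\Phi_{-\beta}-\sqrt p)^2\le\beta^2\int(\partial\sqrt p)^2=\frac{\beta^2}4\,\mathbb E(\partial\log p)^2 .
$$
Because the divergences vanish, $\int\partial^2p=0$ and $\int w\cdot\nabla p=0$. Also $\partial^2\log p=\nabla^2\log p\,(v,v)+w\cdot\nabla\log p$. Therefore
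$$
\mathbb E(\partial\log p)^2=-\mathbb E\,\partial^2\log p=\sum_j\alpha_j\,\mathbb E\operatorname{tr}(U_j^{-1}v_jU_j^{-1}v_j)
\le4\ell\sum_j\frac{\nu_j\theta_j^2}{s_j^2}\,\mathbb E\big[\|U_j^{-1}\|_e^2\|\Gamma\|_e^2\big].
$$
The last step uses $\alpha_j\le\nu_j/2$ and $\|\mathcal N(\Gamma)\|^2\le8\ell\|\Gamma\|_e^2$.

For a standard Gaussian $q\times\nu$ matrix $Z$,
$$
\mathbb P(\|Z\|_e>\sqrt q+\sqrt\nu+t)\le e^{-t^2/2},\qquad t\ge0. \tag{A.3}
$$
If $q\ge2$ and $\nu\ge q+4$, its pseudoinverse also satisfies
$$
\mathbb P\Big(\|Z^+\|_e\ge\frac{e\sqrt\nu}{\nu-q+1}\,t\Big)\le t^{-(\nu-q+1)},\qquad t\ge1.
$$
See Halko, Martinsson and Tropp (2011, Section 10.1). With $q=2\ell$ and $\nu_j\ge12\ell$, these bounds give $\mathbb E\|U_j\|_e^4\le C\nu_j^4$ and $\mathbb E\|U_j^{-1}\|_e^4\le C\nu_j^{-4}$. By Cauchy–Schwarz and Minkowski,
$$
\mathbb E\big[\|U_j^{-1}\|_e^2\|\Gamma\|_e^2\big]\le C\nu_j^{-2}\Big(a+\sum_i\nu_is_i\Big)^2 .
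$$
Finally, $\sum_j\theta_j^2/(\nu_js_j^2)=1/\sum_j\nu_js_j^2$. ∎

**Proof of Theorem 3.2**

*Step 1: the prior.* For a position $G_*<i\le N_1$, let its level $j(i)$ be the least $j\ge0$ with $\rho(i)\le2^jG_*$. Put $\nu_j=12\cdot2^jG_*$. Draw independent loadings $\psi_i\sim N(0,I_{\nu_{j(i)}}/\nu_{j(i)})$. Given the loadings, set
$$
X_{gi}=\xi_{gi}+\psi_i'F_{g,j(i)},\qquad\epsilon_{gi}=\tilde\xi_{gi}+\psi_i'\tilde F_{g,j(i)}.
$$
All the variables $\xi,\tilde\xi,F,\tilde F$ are independent standard Gaussians, and the factor terms are omitted for $i\le G_*$. Thus $X_g$ and $\epsilon_g$ are independent $N(0,\Omega^{[N_g]})$ vectors for a common $\Omega\succeq I$, which is block diagonal across levels.

*Step 2: membership in the class.* We have $\mathbb E\exp\|\psi_i\|^2\le(6/5)^6<3$. Hence $\operatorname{tr}\Omega^{[M]}\le11M$ for all $M$, except with probability at most $\sum_{M\ge1}(3e^{-10})^M$.

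Apply (A.3) with $t=2\sqrt{q+\nu_j}$. The matrix of the first $q$ loadings of level $j$ has squared spectral norm at most $12(1+q/\nu_j)$, except with probability $e^{-2(q+\nu_j)}$. If its last row has position $i\le M$, then $q/\nu_j\le i/\rho(i)\le h(M)$. When all these bounds hold, $\lambda_{\max}(\Omega^{[M]})\le25h(M)$ for every $M$.

The exceptional probabilities sum to less than $0.01$. The fourth moment conditions follow from Gaussianity.

*Step 3: distance between the mixtures.* Under $\bar P_\beta$, different levels are independent of each other and of the positions $i\le G_*$. By (4), those positions contribute a Kullback–Leibler divergence of $\frac12\beta^2\sum_g\min(N_g,G_*)\le\beta^2n_*$.

Suppose that $\ell_j\ge1$ clusters contain a position of level $j$. Since $N_g\le G_*$ for $g>G_*$, we have $\ell_j\le G_*$ and hence $\nu_j\ge12\ell_j$. Complete these clusters to all positions of the level, which can only increase the Hellinger distance. Let $U$ be the Gram matrix of their $2\ell_j$ factor vectors, and put $\Gamma=I+U/\nu_j$.

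Conditional on the factors, with the loadings integrated out, the vectors $(X_{1i},\dots,X_{\ell_ji},Y_{1i},\dots,Y_{\ell_ji})'$ are independent $N(0,\Gamma_\beta)$. They are therefore a randomization of $\Gamma_\beta$. By Lemma A.1, the level contributes at most $C\beta^2\ell_j\nu_j$. Finally,
$$
\sum_j\ell_j\nu_j\le\sum_{g:N_g>G_*}2\nu_{j(N_g)}\le48\sum_{g\le G_*}\{G_*+\rho(N_g)\}\le Cn(h).
$$
Apply (A.1). ∎

The next three lemmas concern one block. Put $D=\min(d,M)$ and $\bar D=\max(d,M)$, so that $D\bar D=dM$. Let $m_*$ be the largest element of $\mathcal M$ with $(k+2)m_*\le c_0D$. Then $m_*+1\ge c_0D/\{2(k+2)\}$.

For a unit vector $u$, put $S_u=\sum_{g\in\mathcal A}X_guu'X_g'$. Let $\mathcal D$ be the event
$$
\operatorname{tr}S\le2KdM,\qquad\tau_{c_0D}(S_u)\ge\frac{dM}{32K}\quad\text{for all unit }u .
$$

**Lemma A.2.** Under Assumption 2(i), $\mathbb P(\mathcal D^c)\le C/d$. Let $Q$ be any orthogonal projector whose kernel has dimension at most $c_0D$ and contains the $m_*$ leading eigenvectors of $S$. On $\mathcal D$, the matrix $W=S^{1/2}QS^{1/2}$ satisfies
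$$
W\preceq C\bar D I,\qquad WSW\preceq C\bar D^2W,\qquad\sum_{g\in\mathcal A}X_g'WX_g\succeq c\,dM\bar D\,I_k. \tag{A.4}
$$

**Proof.** Write $\tau=\tau_{c_0D}$ and fix $u$. The matrix $\mathbb ES_u/d$ is at least $I/K$ and has trace at most $KM$. Let $P$ project onto its eigenspaces with eigenvalues at most $2K$. Then $\operatorname{rank}P\ge M/2$, and by independence
$$
\mathbb E\operatorname{tr}(PS_uP)\ge\frac{dM}{2K},\qquad\mathbb E\|PS_uP\|^2\le4K^2d^2M+K^2dM^2\le\frac{5K^2d^2M^2}D .
$$
Interlacing and Cauchy–Schwarz give $\tau(S_u)\ge\operatorname{tr}(PS_uP)-\sqrt{c_0D}\,\|PS_uP\|$. Hence $\mathbb E\tau(S_u)\ge dM/(4K)$.

By (2), deleting cluster $g$ changes $\tau(S_u)$ by at most $\|X_g\|^2$. The Efron–Stein inequality gives $\operatorname{Var}\tau(S_u)\le K^2dM^2$. Thus $\tau(S_u)\ge dM/(8K)$ except with probability $C/d$. Chebyshev's inequality also gives $\operatorname{tr}S\le2KdM$ except with probability $1/d$.

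The quantity $\tau(S_u)^{1/2}$ is the Frobenius distance from the matrix with columns $X_gu$ to the matrices of rank at most $c_0D$. It is therefore Lipschitz in $u$ with constant $(\operatorname{tr}S)^{1/2}$. A union bound over a $1/(8K)$-net of the unit sphere proves the first assertion.

On $\mathcal D$, we have $s:=\lambda_{m_*+1}(S)\le\operatorname{tr}S/(m_*+1)\le C\bar D$. Since $Q$ annihilates the leading eigenvectors, $W\preceq sI$ and $QS^2Q\preceq s^2Q$. These give the first two inequalities in (A.4). For the third, $S\succeq S_u$ and $\operatorname{rank}S_u\le D$ imply
$$
\operatorname{tr}(WS_u)\ge\tau(S^{1/2}S_uS^{1/2})=\tau(S_u^{1/2}SS_u^{1/2})\ge\tau(S_u^2)\ge\frac{\tau(S_u)^2}D\ge c\,dM\bar D .\qquad∎
$$

Under Assumption 3, write $\Omega=\Omega_{(b)}$ and $T=T_b$.

**Lemma A.3.** Under Assumptions 1, 2(i) and 3, the matrix $W$ of Step 2 with $m=m_*$ satisfies, for $t\ge1$,
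$$
\mathbb P\{\operatorname{tr}(\Omega W)>Ctd(M+T)\}\le3/t+C/d .
$$

**Proof.** The kernel of $Q$ has dimension at most $(k+2)m_*$, so Lemma A.2 applies. If $M\le d$, it gives $\operatorname{tr}(\Omega W)\le CdM$ on $\mathcal D$.

Suppose $M>d$. We may assume $c_0d\ge k+2$, since otherwise the assertion is trivial for large $C$. Then $m\ge c_0d/\{2(k+2)\}$, so $c_1d\le m/(1024K)$.

Condition on all regressors. For the $m$ training clusters, the vectors $z_f=S^{1/2}\epsilon_f$ are independent, have covariance $\Gamma=S^{1/2}\Omega S^{1/2}$, and satisfy $Qz_f=0$. Let $q=\min(\lfloor c_1d\rfloor,\operatorname{rank}\Gamma)$. Let the columns of $B$ be the $q$ leading unit eigenvectors of $\Gamma$, each multiplied by the square root of its eigenvalue. Decompose orthogonally
$$
z_f=B\zeta_f+z_f^\perp .
$$
Then $\mathbb E\zeta_f\zeta_f'=I_q$, $\mathbb E(u'\zeta_f)^4\le K$ for unit $u$, and $\mathbb E\|z_f^\perp\|^2=\tau_{c_1d}(\Gamma)$.

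We bound $\sum_f\zeta_f\zeta_f'$ from below by truncation, in the spirit of Koltchinskii and Mendelson (2015). This step is vacuous if $q=0$. The function $\phi(x)=\min(x^2,K)$ is $2\sqrt K$-Lipschitz and satisfies $\phi(x)\ge x^2-x^4/(4K)$. Thus $\mathbb E\phi(u'\zeta_f)\ge3/4$. Symmetrization and contraction give
$$
\mathbb E\sup_{\|u\|=1}\frac1m\sum_f\{\mathbb E\phi(u'\zeta_f)-\phi(u'\zeta_f)\}\le4\sqrt{Kq/m}\le\frac18 .
$$
By the bounded differences inequality, the supremum exceeds $1/4$ with probability at most $e^{-m/(32K^2)}\le C/d$. Outside that event, $\sum_f\zeta_f\zeta_f'\succeq(m/2)I_q$.

Since $QB\zeta_f=-Qz_f^\perp$, it follows that $(m/2)\|QB\|^2\le\sum_f\|z_f^\perp\|^2$. Consequently,
$$
\operatorname{tr}(\Omega W)=\operatorname{tr}(Q\Gamma)\le\frac2m\sum_f\|z_f^\perp\|^2+\tau_{c_1d}(\Gamma).
$$
By concavity of $\tau_x$, the unconditional expectation of the right side is
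$$
3\,\mathbb E\,\tau_{c_1d}(\Omega^{1/2}S\Omega^{1/2})\le3\,\tau_{c_1d}(\Omega^{1/2}(\mathbb ES)\Omega^{1/2})=3dT .
$$
Apply Markov's inequality. ∎

Put $V_g=A_g'\Omega A_g$ and $v_g=\operatorname{tr}V_g$. Let $\mathcal G$ be the $\sigma$-field generated by all regressors and the training errors.

**Lemma A.4.** Under Assumptions 1 and 3, for each fixed $m\in\mathcal M$ and $g\in\mathcal A$,
$$
\mathbb E[\hat v_g\mid\mathcal G]\le v_g,\qquad\mathbb P(\hat v_g<v_g/2\mid\mathcal G)\le\frac C{d^2},\qquad\mathbb E[\|\hat V_g-V_g\|\mid\mathcal G]\le\frac{Cv_g}{\sqrt d}.
$$

**Proof.** Condition on $\mathcal G$. The case $v_g=0$ is trivial, so assume $v_g>0$. The vectors $z_f=A_g'\epsilon_f$, $f\in\mathcal V$, are independent and centered, with covariance $V_g$. Minkowski's inequality gives $\mathbb E\|z_f\|^4\le Kv_g^2$.

Stack them into $z$. The residual vector is $(I-\Pi)z$, where $\Pi$ is a $\mathcal G$-measurable orthogonal projector of rank at most $k$. Hence $d\hat v_g=\|z\|^2-\|\Pi z\|^2$, which proves the first assertion.

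Every unit linear form in $z$ has variance at most $v_g$ and fourth moment at most $(K+3)v_g^2$. Thus $\mathbb E\|\Pi z\|^4\le Cv_g^2$, and $\mathbb P(\|\Pi z\|^2>dv_g/4)\le C/d^2$. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives $\mathbb P(\|z\|^2<3dv_g/4)\le e^{-d/(32K)}$. This proves the second assertion.

The third follows from
$$
\mathbb E\Big\|\frac1d\sum_fz_fz_f'-V_g\Big\|\le v_g\sqrt{K/d},\qquad
\Big\|\hat V_g-\frac1d\sum_fz_fz_f'\Big\|\le\frac{2\|z\|\|\Pi z\|}d
$$
and Cauchy–Schwarz. ∎

**Proof of Theorem 4.1**

*Step 1: the error given $\hat I$.* Let $\mathcal E$ be the event that $\hat v_g\ge v_g/2$ for every block, every $m$ and every estimation cluster. Block $b$ has at most $C\log(2d_b)$ choices of $m$. Lemma A.4 therefore gives
$$
\mathbb P(\mathcal E^c)\le C\sum_b\frac{\log(2d_b)}{d_b}\le\frac{C\log(2L)}L. \tag{A.5}
$$

Let $\mathcal F$ be generated by $\mathcal G$ and the validation errors. The event $\mathcal E$, the selected matrices $A_g$ and all weights are $\mathcal F$-measurable. Given $\mathcal F$, the scores $\pi_gA_g'\epsilon_g$ are independent and centered, with total covariance $V=\sum_g\pi_g^2V_g$. On $\mathcal E$,
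$$
\pi_g^2v_g\le2\omega_b^2\quad(g\in\mathcal A_b),\qquad\operatorname{tr}V\le2\hat I. \tag{A.6}
$$
By (3), $\mathbb E[\hat I\|\hat\beta-\beta\|^2\mid\mathcal F]\le2$ on $\mathcal E$. This proves the first inequality.

*Step 2: one block.* Fix a block, take $m=m_*$, and let $s\ge1$. Note that $\sum_gv_g=\operatorname{tr}(\Omega WSW)$. By Lemmas A.2–A.4 and Markov's inequality, outside an event of probability $5/s+C/L$, we have (A.4) together with
$$
\sum_g\hat v_g\le Cs^2\bar D^2d(M+T),\qquad\sum_g\|X_g\|^4\le sK^2dM^2 .
$$

For a unit vector $u$, put $a_g=u'X_g'WX_gu\ge0$. Then $\sum_ga_g\ge c\,dM\bar D$ and $\sum_ga_g^2\le Cs\bar D^2dM^2$. Since $\Omega$ is positive definite, $a_g>0$ implies $v_g>0$, and hence $\hat v_g>0$ on $\mathcal E$. On $\mathcal E$, two applications of Cauchy–Schwarz give
$$
\sum_ga_g\hat v_g^{-1/2}\ge\frac{(\sum_ga_g)^2}{(\sum_ga_g^2)^{1/2}(\sum_g\hat v_g)^{1/2}}\ge\frac{c\,dM}{s^{3/2}\sqrt{M+T}}.
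$$
This holds for all $u$ simultaneously. The selected $m$ maximizes $\omega$, so
$$
d_b\omega_b^2\ge cs^{-3}\frac{d_bM_b^2}{M_b+T_b}.
$$

*Step 3: all blocks.* The expected share of $\mathcal I$ belonging to blocks whose exceptional event occurs is at most $5/s+C/L$. By Markov's inequality, this share exceeds one half with probability at most $10/s+C/L$. Otherwise $\hat I\ge cs^{-3}\mathcal I$ on $\mathcal E$. Take $s=(ct)^{1/3}$ and use (A.5). If $ct<1$, the claimed bound is trivial. ∎

**Proof of Corollary 4.1**

Let $q=\lfloor c_1d_b\rfloor$. Write $\Omega_{(b)}$ as a matrix of rank at most $q$ plus a positive semidefinite matrix of spectral norm $\lambda_{q+1}(\Omega_{(b)})$. By (2),
$$
T_b\le\lambda_{q+1}(\Omega_{(b)})\operatorname{tr}\Sigma_b\le KM_b\lambda_{q+1}(\Omega_{(b)}).
$$
This gives the first assertion.

Next, $\lambda_{q+1}(\Omega_{(b)})\le K\min\{h(M_b),M_b/(c_1d_b)\}$. Hence $\mathcal I\ge c\sum_bd_b\{\min(M_b,d_b)+\rho(M_b)\}$. Every $g>3L$ lies in $(e_b,e_{b+1}]$ for some block $b$. That interval contains $6d_b$ integers, and its clusters satisfy $N_g\le M_b$ and $g\le12d_b$. Therefore
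$$
\sum_{g>3L}\min(N_g,g)\le72\sum_bd_b\min(M_b,d_b),\qquad\sum_{g>3L}\rho(N_g)\le6\sum_bd_b\rho(M_b). \tag{A.7}
$$
This gives the second assertion. For the third, take $h(N)=N$ and note that $\sum_{g\le3L}\min(N_g,g)\le6L^2\le G/2\le n_*/2$. ∎

**Proof of Theorem 4.2**

The bounds (A.5) and (A.6) do not use Assumption 2. Work on $\mathcal E\cap\{\hat I>0\}$. Define $\Delta$ as $\hat\Delta$ with $V$ in place of $\hat V$, and put $B=\Delta^{-1/2}RJ^{-1}$. Then
$$
B(V+\eta\hat I\,I_k)B'=I_l,\qquad\|B\|_e^2\le(\eta\hat I)^{-1}.
$$

*Step 1: normal approximation.* Under $H_0$, $U=\Delta^{-1/2}(R\hat\beta-r)$ is the sum of the vectors $U_g=B\pi_gA_g'\epsilon_g$. Given $\mathcal F$, they are independent and centered, with total covariance $BVB'\preceq I_l$. By (A.6) and $\omega_b^2\le\hat I/L$,
$$
\sum_g\mathbb E[\|U_g\|^4\mid\mathcal F]\le\frac{4K\sum_bd_b\omega_b^4}{\eta^2\hat I^2}\le\frac{4K}{\eta^2L}\to0 .
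$$
Any sequence of such conditional laws has a subsequence along which the covariances converge to some $\Sigma_\infty\preceq I_l$. Along it, Lyapunov's theorem gives convergence to $N(0,\Sigma_\infty)$. For each $x>0$ it follows that, uniformly,
$$
\mathbb P(\|U\|^2\ge x\mid\mathcal F)\le\mathbb P(\chi_l^2\ge x)+o(1).
$$

*Step 2: variance estimation.* On $\mathcal E$,
$$
\frac{\|\hat V-V\|}{\hat I}\le2\max_{b,m}\frac1{d_b}\sum_{g\in\mathcal A_b:\,v_g>0}\frac{\|\hat V_g-V_g\|}{v_g}.
$$
Bound the maximum by the sum. By Lemma A.4, the expectation of the right side is at most $C\log(2L)/\sqrt L$. Thus, uniformly,
$$
\|\Delta^{-1/2}\hat\Delta\Delta^{-1/2}-I_l\|_e\le\|\hat V-V\|/(\eta\hat I)=o_P(1).
$$
Hence $\mathcal W=\|U\|^2\{1+o_P(1)\}$. Together with Step 1 and (A.5), this proves size control.

Under the additional condition, Step 2 gives $\lambda_{\min}(V)/(\eta\hat I)\to\infty$ in probability. Then $\|I_l-BVB'\|_e\le\eta\hat I/\lambda_{\min}(V)\to0$ in probability, so the limit in Step 1 is standard normal. ∎

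**Proof of Theorem 4.3**

The lower bound follows from Theorem 3.2. For the upper bound, first suppose $G\ge3L$. By Theorem 4.1, we can choose $L$ and $t$, depending only on $(\delta,k,K)$, so that with probability at least $1-\delta/2$ both $\beta\in\mathcal B$ and $\hat I\ge\mathcal I/t$.

Projection onto a convex set containing $\beta$ does not increase the distance to $\beta$. With (A.2), we obtain with probability at least $1-\delta$
$$
\|\tilde\beta-\beta\|^2\le\min\{4t^2/\mathcal I,\ C_\delta/\rho(N_1)\}.
$$
Since $\rho(N_1)\ge1$, the first $3L$ terms of (1) sum to at most $9L^2\rho(N_1)$. Corollary 4.1 gives $n(h)\le C\mathcal I+9L^2\rho(N_1)$, which proves the bound. If $G<3L$, then $n(h)\le9L^2\rho(N_1)$ and (A.2) suffices. ∎

**Proof of Theorem 4.4**

With $L=\lfloor G/3\rfloor$ there is a single block, and $\mathcal I^{-1}\le CF(cG)$. Theorem 4.1 gives the upper bound.

For the lower bound put $m=12G$. If $N<2m$, then $\mu_j\le\{KN/(2j)\}^2\le K^2$ for $j>m$, so $F(m)\le C/(GN)$. Independent standard Gaussian regressors and errors give a Kullback–Leibler divergence of $GN\beta^2/2$, and (A.1) applies.

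If $N\ge2m$, let $p$ be the largest integer with $2^pm\le N/2$. Partition the indices into the groups
$$
(0,m],\quad(m,2m],\quad\dots,\quad(2^{p-1}m,2^pm],\quad(2^pm,N].
$$
When $p=0$, only the first and last groups occur. Each group has size $\nu_j\ge m$. Assign the value $s_j=\sqrt{\mu_{2^jm}}$ to group $j=0,\dots,p$, and the value $1$ to the last group. Let $\Lambda$ be the resulting diagonal matrix. Monotonicity of $\mu$ and $N<2^{p+2}m$ give
$$
\lambda_i(\Lambda^2)\le\mu_i,\qquad\sum_j\nu_js_j\le\frac{KN}2,\qquad\sum_j\nu_js_j^2\ge\frac N2+\frac16\sum_{i>m}\mu_i .
$$

Draw a Haar orthogonal matrix $O$. Given $O$, let all $X_g$ and $\epsilon_g$ be independent $N(0,O\Lambda O')$ vectors. Every such model belongs to $\mathcal S(\mu)$.

Under the mixture, the $2G\times N$ matrix with rows $X_1',\dots,X_G',Y_1',\dots,Y_G'$ is invariant under right multiplication by orthogonal matrices. Its conditional law given its $2G\times2G$ Gram matrix therefore does not depend on $\beta$. That Gram matrix has the law of $\Gamma_\beta$ in Lemma A.1, with $a=0$ and $\ell=G$. Hence $\operatorname{Hel}^2(\bar P_0,\bar P_\beta)\le C\beta^2/F(m)$, and (A.1) completes the proof. ∎

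**Proof of Theorem 4.5**

The lower bound follows from Theorem 3.2. For the upper bound, form the blocks of Step 1 with a large constant $L=L(\delta,k,K)$. In each block, let $Q$ remove only the $m_*$ leading eigenvectors of $S$, resolving ties by a measurable rule that depends only on $S$. Put $W=S^{1/2}QS^{1/2}$ and $\kappa_b=\mathbf 1_{\mathcal D}\,D/(M\bar D)$. Define
$$
\check\beta=\Big(\sum_b\kappa_b\sum_{g\in\mathcal A_b}X_g'WX_g\Big)^{-1}\sum_b\kappa_b\sum_{g\in\mathcal A_b}X_g'WY_g,
$$
with $\check\beta=0$ if the inverse does not exist.

By Assumption 4, the truncated regressors in a block are independent and identically distributed. Both $W$ and $\kappa_b$ are symmetric functions of them. For every $g\in\mathcal A_b$, (A.4) therefore gives
$$
\mathbb E[\kappa_b^2WX_gX_g'W]=\frac1d\,\mathbb E[\kappa_b^2WSW]\preceq\frac{CD^2\bar D}{dM^2}\,I=\frac{CD}M\,I .
$$
Each $\Omega_g^{[M]}$ is nonrandom and has trace at most $KM$. Thus $\mathbb E\|\kappa_bX_g'W\epsilon_g\|^2\le CD$. The scores are uncorrelated, so their sum has second moment at most $Cn_1$, where $n_1=\sum_bd_b\min(d_b,M_b)$.

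By (A.4), a block in which $\mathcal D$ holds contributes at least $c\,dD\,I_k$ to the matrix inverted in $\check\beta$. Each block fails with probability at most $C/L$. By Markov's inequality, that matrix is at least $cn_1I_k$ except with probability $C/L$. Hence $\|\check\beta-\beta\|^2\le C_\delta/n_1$ with probability at least $1-\delta$.

Put $n_1=0$ if $G<3L$. By (A.7) and $n_0(h)\ge1$,
$$
n(h)\le72n_1+6L^2+n_0(h)\le C_\delta\max\{n_1,n_0(h)\}.
$$
Use $\check\beta$ when $n_1\ge n_0(h)$, and the estimator of Theorem 3.1 otherwise. ∎
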